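\documentclass[12pt,oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title[Deep Hedging Without Convexity]{Deep Hedging Without Convexity:\\ Barrier Heights and the Role of the First Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much expected utility must be given up to deform one continuous hedging policy into another. Maggiolo, Nuti, \v{S}trupl and Szehr related unimodality of the deep hedging objective to unimodality of the optimal action-value function, which they derived from convexity. We replace this relation by a sharp two-sided inequality for finite-horizon Markov decision processes: a barrier of the action-value function counts only in proportion to the probability of visiting that exact state. The inequality yields a full equivalence in every action dimension, with no continuity assumption on optimal policies. In markets with atomless price transitions it is an identity, for arbitrary utilities and transaction costs. The superlevel sets of the objective then have the homotopy type of those of the first trade, and they are contractible if the initial distribution is atomless. Under Lipschitz and density bounds, the largest barrier among $L$-Lipschitz policies approaches its limit at the rate $L^{-1/2}$, which is optimal. For a randomized start, doubling a neural network and adding three parameters removes the barrier between any two of its weight vectors.
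\end{abstract}
\maketitle

\section{Introduction}

An investor who has sold a derivative offsets its risk by trading simpler instruments. When trading is costly, the hedge is usually chosen to maximize the expected utility of terminal wealth. Many costs met in practice, such as capped commissions, are not convex, and the resulting control problem can have many local optima.

\textit{Deep hedging} (DH)~\cite{buehler} represents the hedge by a deterministic neural network (NN) policy and trains it by gradient methods. Training moves the policy in small steps. It is therefore natural to ask how far the objective $J$ must fall along a curve that leads from one policy to a better one. We call the largest such fall the \emph{depth} $D(J)$. A quantity of the same kind governs the convergence of simulated annealing~\cite{hajek}.

Maggiolo, Nuti, \v{S}trupl and Szehr~\cite{mnss} approached this question through the optimal action-value function $Q^*$. Their Theorem~1 shows that $Q^*(s,\cdot)$ is concave for concave increasing utility and convex costs. Their Theorem~2 passes from unimodality of all $Q^*(s,\cdot)$ to unimodality of $J$, and gives a converse for one-dimensional actions. The proof uses a continuous optimal policy. An extension with an $\eps$ error is sketched under the standing assumption that continuous policies approximate $Q^*$ uniformly. These results do not say how high the barriers are, or whether a multimodal $Q^*$ creates any barrier for the initial distribution at hand.

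We answer both questions. First, we prove that
\[
\beta_0\le D(J)\le\beta_0+\dots+\beta_{n-1},\qquad
\beta_k=\sup_{\pi,s}\ \mathbb{P}^\pi(S_k=s)\,D(Q^*(s,\cdot)),
\]
and that both bounds are attained (Thm.~\ref{thm:depth}). This gives the equivalence of~\cite{mnss} in every action dimension and without either assumption on optimal policies. The equivalence extends to all homotopy groups of the superlevel sets (Thm.~\ref{thm:homotopy}). Second, we deduce that with atomless price transitions every barrier comes from the first trade, whatever the utility and the costs. Randomizing the initial state removes it (Cor.~\ref{cor:hedge}). For a fixed initial state and one asset, in contrast, convexity is necessary to exclude barriers in all markets (Prop.~\ref{prop:necessary}). Third, we treat policies of bounded complexity. Among $L$-Lipschitz policies the depth is $\beta_0+O(L^{-1/2})$ in every state dimension, and the exponent is optimal (Thm.~\ref{thm:lip}). For NNs we construct connecting curves in a parameter space whose size does not depend on the accuracy (Thm.~\ref{thm:nn}).

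Guarantees for policy gradient methods with general states and actions typically assume structure in the one-step problem, such as the absence of suboptimal stationary points~\cite{bhandari} or a Kurdyka--\L{}ojasiewicz condition~\cite{chen}. For finite models with \emph{randomized} policies, connectedness of superlevel sets was proved by M\"uller and Mont\'ufar~\cite{muller} and by Zeng, Doan and Romberg~\cite{zeng}. The latter also treat NNs whose width is at least twice the number of states. Both works mix occupation measures, which leads out of the deterministic class. That an atomless measure can substitute for convexity is an old idea, going back to Lyapunov's convexity theorem, and we rely on it. Saint Raymond~\cite{saintraymond} proved that integral functionals over an atomless measure have connected sublevel sets in $L^p$. This is the $L^p$ counterpart of our result for a single date without atoms. Feinberg and Piunovskiy~\cite{feinberg} proved that in atomless models measurable deterministic policies achieve all performance vectors, and that their occupation measures form a path-connected set. Our results concern continuous policies in the uniform topology and account quantitatively for atoms.

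Two matters are outside our scope. (1) We describe the landscape and do not prove convergence of gradient descent. Strict local maxima can exist at depth zero (App.~\ref{app:local}). (2) The action set is fixed, so state-dependent constraints are covered only through continuous penalties.

\section{Replication strategies}
\subsection{Portfolios and trading costs}\label{sec:portfolio}
We use the model of~\cite{buehler,mnss}. The prices $X_0,\dots,X_n\in\R^m$ form a Markov chain that is unaffected by trading. At date $k<n$ the investor replaces the holdings $\delta_k$ by $\delta_{k+1}\in\A$, where $\A\subset\R^m$ is compact and convex. Cash and terminal wealth are given by
\begin{align*}
\delta^0_{k+1}&=\delta^0_k-(\delta_{k+1}-\delta_k)\cdot X_k-c_k(\delta_{k+1}-\delta_k,X_k),\\
PL_n&=\delta_n^0+\delta_n\cdot X_n+Z(X_n).
\end{align*}
The investor maximizes $\E[u(PL_n)]$. The utility $u$, the costs $c_k$ and the payoff $Z$ are continuous. No convexity or monotonicity is assumed unless it is stated.

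\subsection{Replication as a Markov Decision Process}\label{sec:mdp}
Our theorems hold for a general Markov decision process (MDP). The states at date $k$ form a Polish space $\St_k$, and the date is part of the state. The action set $\A$ is as above. The transition kernel $\lambda(\cdot|s,a)$ is weakly continuous, and the expected one-step reward $r(s,a)$ is continuous. To allow unbounded rewards, we assume that there is a continuous weight $\psi\ge1$ such that $\int\psi\dd\lambda(\cdot|s,a)$ is continuous in $(s,a)$ and
\[
|r(s,a)|+\int\psi\dd\lambda(\cdot|s,a)\le C\psi(s).
\]
For bounded rewards take $\psi=1$. An initial distribution is a probability measure $\mu$ on one of the $\St_k$, $k<n$, that integrates $\psi$. We always relabel its date as $0$.

In the replication MDP the state is $S_k=(k,\delta_k^0,\delta_k,X_k)$ and the action is $\delta_{k+1}$. The only reward is the conditional expectation of $u(PL_n)$ at date $n-1$. The assumptions hold, for example, for geometric Brownian motion with $u,c_k,Z$ of polynomial growth, with a polynomial weight whose degree depends on the date.

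\subsection{Deep Hedging policies}
A DH system consists of one continuous map $\pi_k:\St_k\to\A$ for each date. As in~\cite{mnss}, we first consider all such policies,
\[
\Pi^c=\prod_{k=0}^{n-1}C(\St_k,\A),
\]
with the supremum norm. Let $V^\pi$ be the value function of $\pi$ and let $J_\mu^\pi=\int V^\pi\dd\mu$ be the objective. We write $J_s$ if $\mu$ is the point mass at $s$. The law of $S_k$ under $\mu$ and $\pi$ is denoted by $\nu_k^\pi$. It depends on the policy only through $\pi_0,\dots,\pi_{k-1}$.

\section{On the Barriers of Deterministic Policy Search}
\subsection{Mathematical Background and Setting}\label{sec:setting}
The optimal value functions are defined by $V^*=0$ on $\St_n$ and
\[
Q^*(s,a)=r(s,a)+\int V^*\dd\lambda(\cdot|s,a),\qquad V^*(s)=\max_{a\in\A}Q^*(s,a).
\]
They are continuous and bounded by a multiple of $\psi$. The objective $J_\mu$ is bounded and continuous on $\Pi^c$ (App.~\ref{app:cont}). We write $\Gamma(s,a)=V^*(s)-Q^*(s,a)\ge0$ for the regret of an action.

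Let $F$ be a bounded function on a path-connected space. Its \emph{pass height} between two points and its \emph{depth} are
\[
H_F(x,x')=\sup_\phi\inf_{\alpha\in[0,1]}F(\phi(\alpha)),\qquad
D(F)=\sup_{x,x'}\big[\min\{F(x),F(x')\}-H_F(x,x')\big],
\]
where $\phi$ ranges over continuous curves from $x$ to $x'$. We abbreviate $d(s)=D(Q^*(s,\cdot))$.

Superlevel sets are always strict, that is, of the form $\{F>t\}$. We have $D(F)=0$ exactly when all of them are path-connected, and we then call $F$ \emph{unimodal}. More generally, for $q\in\{0,1,\dots,\infty\}$, we call $F$ \emph{$q$-unimodal} if each nonempty superlevel set is $q$-connected. This means that every continuous map into it from a sphere of dimension at most $q$ is null-homotopic. The case $q=0$ is unimodality.

These notions compare with those of~\cite{mnss} as follows. There, unimodality of $Q^*(s,\cdot)$ means that all local maxima are global and form a convex set. This implies $d(s)=0$, because each component of a superlevel set contains a local maximum. Multimodality is witnessed there by a barrier, that is, by positive depth. Unimodality of $J_\mu$ is established there by a curve to an optimal policy, which in the general case ends at a near-optimal policy and is non-decreasing up to $\eps$ \cite[App.~B.3]{mnss}. Depth zero provides such curves for any bounded continuous $F$. Indeed, let $F(x')\ge\sup F-\eps$. Follow a curve from $x$ to $x'$ that stays above $F(x)-2\eps$, and start afresh whenever $F$ has gained $\eps$. After finitely many restarts we reach $x'$, and $F$ has never been more than $3\eps$ below its running maximum. A formulation through curves is needed, since the absence of non-global local maxima does not itself pass from $Q^*$ to $J_\mu$ (App.~\ref{app:local}).

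\subsection{Action-Value and Objective Functions}
For a given initial distribution $\mu$ put
\[
\beta_k=\sup_{\pi\in\Pi^c}\ \sup_{s\in\St_k}\ \nu_k^\pi(\{s\})\,d(s),\qquad k=0,\dots,n-1.
\]

\begin{theorem}[Barriers of Action-Value and Objective Functions]\label{thm:depth}
Consider an MDP as in Sec.~\ref{sec:mdp}.
\begin{enumerate}
\item For every initial distribution,
\begin{equation}\label{eq:main}
\beta_0\le D(J_\mu)\le\beta_0+\beta_1+\dots+\beta_{n-1}.
\end{equation}
\item If $\mu$ is the point mass at $s_0$, then for all $\pi,\pi'\in\Pi^c$,
\[
0\le\min\Big\{J_\mu^\pi,\ J_\mu^{\pi'},\ H_{Q^*(s_0,\cdot)}\big(\pi_0(s_0),\pi_0'(s_0)\big)\Big\}-H_{J_\mu}(\pi,\pi')\le\sum_{k=1}^{n-1}\beta_k.
\]
\end{enumerate}
\end{theorem}

In particular, $J_\mu$ is unimodal for all $\mu$ if and only if $Q^*(s,\cdot)$ is unimodal for all $s$. Each date contributes to~\eqref{eq:main} only through its worst single state. If the transitions are atomless, then $\beta_k=0$ for $k\ge1$ and both parts are identities. The upper bound in~\eqref{eq:main} is attained for every prescribed sequence $\beta_0,\dots,\beta_{n-1}\ge0$ (App.~\ref{app:sum}).

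The next theorem describes the superlevel sets beyond their components.

\begin{theorem}[Shape of the Superlevel Sets]\label{thm:homotopy}
Let $q\in\{0,1,\dots,\infty\}$.
\begin{enumerate}
\item If $Q^*(s,\cdot)$ is $q$-unimodal at every atom $s$ of every $\nu_k^\pi$ with $0\le k<n$, then $J_\mu$ is $q$-unimodal. For $q=\infty$ its nonempty superlevel sets are contractible.
\item Let $\mu$ be the point mass at $s_0$, and assume the same condition only for $1\le k<n$. Then for every $t$ the map
\[
\{\pi\in\Pi^c: J_\mu^\pi>t\}\to\{a\in\A:Q^*(s_0,a)>t\},\qquad\pi\mapsto\pi_0(s_0),
\]
is bijective on path components and on homotopy groups of degree at most $q$. For $q=\infty$ it is a homotopy equivalence.
\item If $J_s$ is $q$-unimodal for every state $s$, then $Q^*(s,\cdot)$ is $q$-unimodal for every $s$.
\end{enumerate}
\end{theorem}

The proofs maximize out one date at a time, starting from the last. They rest on three lemmas. The first two are proved in App.~\ref{app:lemmas}.

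\begin{lemma}\label{le:partial}\textnormal{(Partial maximization)}
Let $X,Y$ be path-connected and let $F:X\times Y\to\R$ be bounded and continuous. Put $G(x)=\sup_yF(x,y)$, and suppose that $D(F(x,\cdot))\le\beta$ for all $x$. Then
\[
0\le\min\{F(x,y),F(x',y'),H_G(x,x')\}-H_F\big((x,y),(x',y')\big)\le\beta
\]
for all $(x,y),(x',y')$, and $D(G)\le D(F)\le D(G)+\beta$.
\end{lemma}

\begin{lemma}\label{le:onedate}\textnormal{(A single date)}
Let $\nu$ be a probability measure on $\St_k$ that integrates $\psi$. For $f\in C(\St_k,\A)$ put $I(f)=\int Q^*(s,f(s))\dd\nu(s)$. Then:
\begin{enumerate}
\item[(a)] $\sup I=\int V^*\dd\nu$.
\item[(b)] $D(I)=\sup_s\nu(\{s\})\,d(s)$.
\item[(c)] If $Q^*(s,\cdot)$ is $q$-unimodal at every atom of $\nu$, then $I$ is $q$-unimodal.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:fibre}\textnormal{(Connected sections)}
Let $U\subset X\times Y$ be open, and let every nonempty section $\{y:(x,y)\in U\}$ be $q$-connected. Then the projection of $U$ onto its image in $X$ is bijective on path components and on homotopy groups of degree at most $q$.
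\end{lemma}

Lem.~\ref{le:fibre} is known. The restriction of a product projection to an open set is a Serre microfibration. A Serre microfibration with $q$-connected fibres is a $(q+1)$-connected map, by Galatius and Randal-Williams~\cite[Sec.~2.2, Prop.~2.6]{grw}, who extend a lemma of Weiss~\cite{weiss}. We also use that open subsets of convex sets in normed spaces are absolute neighbourhood retracts, so that a weak homotopy equivalence between them is a homotopy equivalence~\cite{palais}.

\begin{proof}[Proof of Thm.~\ref{thm:depth}]
Let $F_k$ be the value of following $\pi$ up to date $k$ and acting optimally afterwards:
\[
F_k(\pi_0,\dots,\pi_k)=\sum_{j<k}\int r(s,\pi_j(s))\dd\nu_j^\pi(s)+\int Q^*(s,\pi_k(s))\dd\nu_k^\pi(s).
\]
This is the objective of a truncated MDP with last reward $Q^*$, so it is bounded and continuous. Moreover $F_{n-1}=J_\mu$.

\emph{1.} Fix $k\ge1$ and $\pi_0,\dots,\pi_{k-1}$. As a function of $\pi_k$, $F_k$ is a constant plus the functional $I$ of Lem.~\ref{le:onedate} for $\nu=\nu_k^\pi$. By part (b) this function has depth at most $\beta_k$. Part (a) and the definition of $Q^*$ give
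\begin{equation}\label{eq:sup}
\sup_{\pi_k}F_k(\pi_0,\dots,\pi_k)=F_{k-1}(\pi_0,\dots,\pi_{k-1}).
\end{equation}
Lem.~\ref{le:partial} now yields $D(F_{k-1})\le D(F_k)\le D(F_{k-1})+\beta_k$. Since $D(F_0)=\beta_0$ by Lem.~\ref{le:onedate}(b), we obtain~\eqref{eq:main}.

\emph{2.} By~\eqref{eq:sup} we have $F_k\ge J_\mu$ for all $k$. Iterating the first assertion of Lem.~\ref{le:partial} therefore gives the claim with $H_{F_0}(\pi_0,\pi_0')$ in place of the pass height of $Q^*(s_0,\cdot)$. These two pass heights agree. Indeed $F_0(f)=Q^*(s_0,f(s_0))$, so a curve of maps can be evaluated at $s_0$ without changing its values. Conversely, a curve in $\A$ is a curve of constant maps, and $F_0$ does not change along the segment from $f$ to the constant $f(s_0)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:homotopy}]
For $k\ge1$ the set $\{F_k>t\}$ is open. By~\eqref{eq:sup}, forgetting $\pi_k$ maps it onto $\{F_{k-1}>t\}$. Under the hypothesis of part 1 or part 2, its nonempty sections are $q$-connected by Lem.~\ref{le:onedate}(c). Applying Lem.~\ref{le:fibre} for $k=n-1,\dots,1$ shows that the map $\{J_\mu>t\}\to\{F_0>t\}$ is bijective on path components and on homotopy groups of degree at most $q$.

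\emph{1.} Here $F_0$ is $q$-unimodal by Lem.~\ref{le:onedate}(c), and hence so is $J_\mu$.

\emph{2.} The segments from $f$ to $f(s_0)$ form a deformation retraction of $\{F_0>t\}$ onto its constant maps, that is, onto $\{Q^*(s_0,\cdot)>t\}$. The assertions for $q=\infty$ in parts 1 and 2 follow from the remark after Lem.~\ref{le:fibre}.

\emph{3.} Use backward induction on the date of $s$. If the claim holds at all later dates, then part 2 applies with $s_0=s$ and transfers $q$-unimodality from $J_s$ to $Q^*(s,\cdot)$.
\end{proof}

\subsection{Portfolio Replication With and Without Convexity}

\begin{corollary}\label{cor:hedge}
Consider a replication MDP that satisfies the assumptions of Sec.~\ref{sec:mdp}.
\begin{enumerate}
\item If $u$ is concave and increasing and the costs are convex in the trade, then all nonempty superlevel sets of $J_\mu$ are contractible.
\item Suppose that the conditional law of $X_{k+1}$ given $X_k$ is always atomless. Then, for arbitrary utility and costs,
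\[
D(J_\mu)=\sup_s\mu(\{s\})\,d(s).
\]
For a fixed initial state, $\{J_{s_0}>t\}$ is homotopy equivalent to $\{Q^*(s_0,\cdot)>t\}$. For atomless $\mu$, all nonempty superlevel sets of $J_\mu$ are contractible.
\item If no single price transition has probability above $p>0$, then
\[
D(J_\mu)\le\beta_0+p\sum_{k=1}^{n-1}\sup_{s\in\St_k}d(s).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Under the hypotheses of part 1, every $Q^*(s,\cdot)$ is concave~\cite[Thm.~1]{mnss}. Its superlevel sets are convex, so Thm.~\ref{thm:homotopy} applies with $q=\infty$. For parts 2 and 3, note that the price is a component of the state. Hence for $k\ge1$ the atoms of $\nu_k^\pi$ are absent, respectively of mass at most $p$. Now apply Thms.~\ref{thm:depth} and~\ref{thm:homotopy}.
\end{proof}

Part 2 covers geometric Brownian motion with quadratic loss and capped costs, the type of example studied in~\cite[Sec.~4.2]{mnss}, before prices are rounded. Non-convexity at later dates then affects the topology of the superlevel sets only through the shape of $Q^*(s_0,\cdot)$.

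For the first trade, convexity cannot be dispensed with. This is illustrated by numerical examples in~\cite[App.~C]{mnss}. The following proposition makes it a general statement for one asset. Its proof is related to the fact that quasi-concavity of a sum constrains the summands~\cite{debreu}.

\begin{proposition}\label{prop:necessary}
Let $\A=[-1,1]$, let $u$ be differentiable and strictly increasing, and let the cost $c$ depend on the trade alone. Suppose that $J_s$ is unimodal for every initial state and every payoff, in every one-period market in which $X_1$ has a bounded density of bounded support. Then $u$ is concave, and $c$ is convex on $[-2,2]$.
\end{proposition}

\begin{proof}
On an interval, unimodality is quasi-concavity. By Thm.~\ref{thm:depth}, the function
\[
Q(a)=\E\big[u\big(w+Z(X_1)+a(X_1-X_0)-c(a-\delta)\big)\big]
\]
is quasi-concave for all $w\in\R$, $\delta\in\A$ and $Z$. Quasi-concavity survives pointwise limits, so the same holds for finitely supported $X_1$. Note also that a function is concave if it is quasi-concave after subtraction of any one of its secant lines.

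Take $X_1-X_0$ equal to a constant $b$. Since $u$ is strictly increasing, $ab-c(a-\delta)$ is quasi-concave in $a$ for every $b$. Hence $c$ is convex on each interval $\A-\delta$, and therefore on $[-2,2]$.

Next fix $z$ with $u'(z)>0$ and take $\delta=0$. Let $X_1-X_0$ equal $M$ with probability $p$ and $-\eta M$ otherwise. Choose $Z$ so that for $a=0$ the terminal wealth in these two events is $0$ and $z$. Setting $a=y/M$ and letting $M\to\infty$ shows that
\[
y\mapsto u(y)+\tfrac{1-p}{p}\big(u(z-\eta y)-u(z)\big)
\]
is quasi-concave on $\R$. Given $b>0$, choose $p$ with $(1-p)/p=b/(\eta u'(z))$ and let $\eta\downarrow0$. Then $u(y)-by$ is quasi-concave. All secant lines of $u$ have positive slope, so $u$ is concave.
\end{proof}

\section{Policies of Bounded Complexity}
The curves behind Thm.~\ref{thm:depth} switch between modes across thin layers of states, so they pass through steep policies. We now limit the steepness, and then the number of parameters.

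\subsection{Policies with a fixed Lipschitz constant}
Let $\Pi^L\subset\Pi^c$ consist of the policies whose components are all $L$-Lipschitz. In the depth $D(J_\mu|_{\Pi^L})$, both the endpoints and the connecting curves range over $\Pi^L$.

\begin{theorem}[Barriers of Lipschitz Policies]\label{thm:lip}
Let $\St_k\subset[0,1]^\ell$ for $k<n$ and let $\A$ have diameter $\Delta>0$. Suppose that $Q^*$ is $\Lambda$-Lipschitz in each argument. Suppose also that under $\lambda(\cdot|s,a)$ each coordinate of the next state has a density bounded by $\rho$, whenever $s$ has date at most $n-2$. Let $\mu$ either be a point mass or satisfy the same density bound. Then for all $L\ge1$,
\[
\big|D(J_\mu|_{\Pi^L})-\beta_0\big|\le\frac{2n\Lambda\sqrt\ell\,(1+3\rho\Delta^2\ell)}{\sqrt L}.
\]
Conversely, for every $L\ge256$ there is such an MDP with $\ell=\Lambda=1$ and $n=\rho=\Delta=2$ in which $\beta_0=0$ and $D(J_\mu|_{\Pi^L})\ge1/(128\sqrt L)$ for every $\mu$ on $\St_0$.
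\end{theorem}

The upper bound applies to replication under the following conditions. Prices and initial cash are bounded, $u,c_k,Z$ are locally Lipschitz, and the price kernel is Lipschitz in the Wasserstein-$1$ distance. Then $Q^*$ is Lipschitz by backward induction. In addition, the first price $X^1_{k+1}$ has a bounded density conditionally on $X_k$ and on the other components of $X_{k+1}$. We rotate the state space so that the axis of this price becomes the diagonal, and rescale it into the unit cube. Every coordinate then has a bounded density.

\begin{proof}[Proof of Thm.~\ref{thm:lip}]
The example for the converse is given in App.~\ref{app:rate}. For the upper bound we use the performance difference identity (cf.~\cite{kakade}), obtained by telescoping $\E[V^*(S_k)]$:
\begin{equation}\label{eq:regret}
\int V^*\dd\mu-J_\mu^\pi=\sum_{k=0}^{n-1}\int\Gamma(s,\pi_k(s))\dd\nu_k^\pi(s).
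\end{equation}
The regret $\Gamma$ is $2\Lambda$-Lipschitz in $s$, $\Lambda$-Lipschitz in $a$, and at most $\Lambda\Delta$. Call a law \emph{regular} if each coordinate has a density bounded by $\rho$. Every $\nu_k^\pi$ with $1\le k<n$ is regular.

\emph{(i) A reference policy.} Let $N=\lceil\sqrt L\rceil$ and $\eta=\Delta\sqrt\ell/L$. Partition $\R^\ell$ into half-open grid cubes of side $1/N$. Let $g:\R^\ell\to\A$ be constant on each cube and, if the cube meets $\St_k$, optimal at one of its states. Let $\sigma_k(s)$ be the average of $g$ over $s+[-\eta,\eta]^\ell$. The uniform laws on two such boxes have total variation distance at most $\sqrt\ell\,|s-s'|/(2\eta)$. Hence $\sigma_k$ is $L/2$-Lipschitz.

If no coordinate of $s$ is within $\eta$ of $\mathbb{Z}/N$, then $\sigma_k(s)=g(s)$, and so $\Gamma(s,\sigma_k(s))\le2\Lambda\sqrt\ell/N$. Under a regular law $\nu$, the other states have probability at most $2\ell\rho\eta N$. Therefore
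\begin{equation}\label{eq:ref}
\int\Gamma(s,\sigma_k(s))\dd\nu(s)\le e_1:=\frac{2\Lambda\sqrt\ell\,(1+2\rho\Delta^2\ell)}{\sqrt L}
\end{equation}
for all regular $\nu$ simultaneously.

\emph{(ii) A deformation inside $\Pi^L$.} Let $f:\St_k\to\A$ be $L$-Lipschitz and put $\kappa=L/(2\Delta)$. With $s^1$ the first coordinate of $s$, define for $\tau\in[-\infty,1]$
\[
\chi_\tau(s)=\min\{1,\exp(\kappa(\tau-s^1))\},\qquad f_\tau=(1-\chi_\tau)f+\chi_\tau\sigma_k.
\]
This is a curve from $f$ to $\sigma_k$, continuous in the supremum norm. Let $s,s'$ be states with $\chi:=\chi_\tau(s)\ge\chi_\tau(s')$. Since $\log\chi_\tau$ is $\kappa$-Lipschitz, $\chi-\chi_\tau(s')\le\chi\kappa|s-s'|$. It follows that
\[
|f_\tau(s)-f_\tau(s')|\le\big((1-\chi)L+\chi L/2+\chi\kappa\Delta\big)|s-s'|=L|s-s'|.
\]
Where $s^1\le\tau$ we have $f_\tau=\sigma_k$. Elsewhere $|f_\tau(s)-f(s)|\le\Delta\exp(\kappa(\tau-s^1))$. For regular $\nu$ this gives
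\begin{equation}\label{eq:sweep}
\int\Gamma(s,f_\tau(s))\dd\nu\le\int\Gamma(s,f(s))\dd\nu+e_1+e_2,\qquad e_2:=\frac{\Lambda\Delta\rho}{\kappa}=\frac{2\Lambda\rho\Delta^2}{L}.
\end{equation}

\emph{(iii) Backward concatenation.} Given $\pi\in\Pi^L$, apply (ii) to $\pi_{n-1},\dots,\pi_1$ in this order, and also to $\pi_0$ if $\mu$ is regular. While $\pi_k$ moves, the terms of~\eqref{eq:regret} before date $k$ and the law of $S_k$ are those of $\pi$. The term at date $k$ obeys~\eqref{eq:sweep}, and each later term obeys~\eqref{eq:ref}. So the objective stays at least $J_\mu^\pi-e$, where $e=ne_1+e_2$ does not exceed the bound in the theorem.

If $\mu$ is regular, then $\beta_0=0$ and all these curves end at the same policy $\sigma$. This proves the claim.

If $\mu$ is the point mass at $s_0$, move $\pi_0$ along the segment to the constant $\pi_0(s_0)$, which does not change the objective. By~\eqref{eq:regret} and~\eqref{eq:ref}, the policy $\sigma^a=(a,\sigma_1,\dots,\sigma_{n-1})$ has value at least $Q^*(s_0,a)-e$ for every $a\in\A$. Recall that every policy has value at most $Q^*(s_0,\pi_0(s_0))$. Moving $a$ along curves in $\A$ therefore gives $D(J_\mu|_{\Pi^L})\le d(s_0)+e$. On the other hand, the pass height between $\sigma^a$ and $\sigma^{a'}$ is at most $H_{Q^*(s_0,\cdot)}(a,a')$. This gives $D(J_\mu|_{\Pi^L})\ge d(s_0)-e$, and $d(s_0)=\beta_0$.
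\end{proof}

\subsection{Networks with a fixed number of parameters}
Let $(\pi^\theta)_{\theta\in\R^p}$ be any DH architecture for which $\pi^\theta(s)\in\A$ is continuous in $(\theta,s)$, and write $J(\theta)$ for its objective. Let $\xi$ be a real Borel function of the initial state, such as a price, which is stored during the episode. As in a mixture of experts~\cite{jacobs}, we combine two copies of the architecture through a gate. The action at date $k$ is
\[
(1-g)\,\pi_k^\theta(S_k)+g\,\pi_k^{\theta'}(S_k),\qquad g=\min\{1,(v_0+v_1\xi+v_2\xi^2)^+\}.
\]
This strategy is deterministic. Write $\hat J(\theta,\theta',v)$ for its value, so that $\hat J(\theta,\theta,v)=J(\theta)$. Connecting two NNs through idle units is a device from supervised learning~\cite{freeman}, where the handover relies on a convex loss. Here the gate performs the handover.

\begin{theorem}[Doubling Removes Barriers]\label{thm:nn}
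Suppose that $\xi$ has an atomless law. For all $\theta,\theta'\in\R^p$ and $\eps>0$ there is a curve in $\R^{2p+3}$ from $(\theta,\theta,0)$ to $(\theta',\theta',0)$ along which $\hat J\ge\min\{J(\theta),J(\theta')\}-\eps$.
\end{theorem}

\begin{proof}
We may assume $J(\theta')\ge J(\theta)$. Map $\xi$ injectively to the unit circle by $z=(1-\xi^2,2\xi)/(1+\xi^2)$, and parametrize the circle by $\R/\mathbb{Z}$ at constant speed. The signed measure
\[
\gamma(B)=\E\big[\big(V^{\pi^{\theta'}}(S_0)-V^{\pi^\theta}(S_0)\big)\mathbf{1}_{\{z\in B\}}\big]
\]
is atomless and has total mass $\bar\gamma\ge0$. As in the cycle lemma~\cite{dvoretzky}, let $x_0$ minimize the function $\gamma([0,x))-x\bar\gamma$, which is continuous on $\R/\mathbb{Z}$. Then every arc $B_\alpha=(x_0,x_0+\alpha)$ with $\alpha\in[0,1]$ satisfies $\gamma(B_\alpha)\ge\alpha\bar\gamma\ge0$. So using $\theta'$ when $z\in B_\alpha$, and $\theta$ otherwise, has value at least $J(\theta)$.

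Write $B_\alpha=\{z:z\cdot y_\alpha>b_\alpha\}$, where $y_\alpha$ is the midpoint of the arc and $b_\alpha$ decreases continuously from $1$ to $-1$. Then
\[
P_\alpha(\xi)=(1+\xi^2)(z\cdot y_\alpha-b_\alpha)
\]
is a polynomial of degree at most two whose coefficients are continuous in $\alpha$. Let $v(\alpha)$ be the coefficient vector of $MP_\alpha$. The resulting gate equals the indicator of $B_\alpha$, except possibly where $0<z\cdot y_\alpha-b_\alpha<1/M$. This exceptional set consists of at most two arcs, whose lengths tend to zero as $M\to\infty$, uniformly in $\alpha$.

The expected return of any strategy given $S_0$ is bounded by a fixed multiple of $\psi(S_0)$. The measure $B\mapsto\E[\psi(S_0)\mathbf{1}_{\{z\in B\}}]$ is finite and atomless, so it is uniformly small on short arcs. For large $M$, changing the strategy on the exceptional set therefore costs at most $\eps$. In particular $\hat J(\theta,\theta',v(\alpha))\ge J(\theta)-\eps$ for all $\alpha$.

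It remains to attach the endpoints. Since $P_0\le0$, the gate is zero along the segment from $(\theta,\theta,0)$ to $(\theta,\theta',v(0))$. Since $P_1\ge0$, raising the constant coefficient of $v(1)$ continuously by $1$ makes the gate identically one. This changes the gate only on the exceptional set and at the single point $x_0$. We then move $\theta$ to $\theta'$ and finally $v$ to $0$. During these two steps the value is $J(\theta')$.
\end{proof}

For a fixed initial state, treat the first action $a$ as a separate parameter. Let the gate act from date $1$ with $\xi=X_1^1$, assumed atomless, and put $G(a)=\sup_\theta J(a,\theta)$. In the proof of Lem.~\ref{le:partial}, each change of $\theta$ can be carried out by Thm.~\ref{thm:nn}, applied from date $1$. Thus $(a,\theta)$ and $(a',\theta')$ are joined in the doubled architecture above any level less than $\min\{J(a,\theta),J(a',\theta'),H_G(a,a')\}$. Again only the barrier of the first trade remains.

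\section{Conclusions}
The barriers of deterministic policy search arise from states that are visited with positive probability. With continuously distributed prices, only the initial state can be of this kind, so the topology of the DH landscape reduces to that of a function of $m$ variables. For Lipschitz policies, later dates add a barrier of order at most $L^{-1/2}$. This suggests combining a global search over the first trade, or a randomized initial state, with architectures that can switch sharply between modes. Whether stochastic gradient methods find the connecting curves in reasonable time remains open.

\appendix
\section{Details on Proofs}
\subsection{Continuity of the Value Functions}\label{app:cont}
Backward induction bounds the expected return of every strategy from $s$, as well as $V^*(s)$ and $Q^*(s,a)$, by a fixed multiple of $\psi(s)$.

Let $(s_j,a_j)\to(s,a)$. Let $v_j,v$ be Borel functions bounded by a common multiple of $\psi$, with $v_j(y_j)\to v(y)$ whenever $y_j\to y$. By Skorokhod's representation theorem there are $Y_j\sim\lambda(\cdot|s_j,a_j)$ converging almost surely to $Y\sim\lambda(\cdot|s,a)$. Since $\E[\psi(Y_j)]\to\E[\psi(Y)]$, the generalized dominated convergence theorem gives $\E[v_j(Y_j)]\to\E[v(Y)]$.

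Backward induction and the compactness of $\A$ now show that $Q^*$ and $V^*$ are continuous. In the same way, $V^{\pi^j}(s_j)\to V^\pi(s)$ whenever $\pi^j\to\pi$ in $\Pi^c$ and $s_j\to s$. Continuity of $J_\mu$ follows by dominated convergence.

\subsection{Proofs of the Lemmas}\label{app:lemmas}
\begin{proof}[Proof of Lem.~\ref{le:partial}]
Let $M=\min\{F(x,y),F(x',y'),H_G(x,x')\}$ and let $H$ be the pass height of $F$ between the two points. Projecting a curve to $X$ and using $F\le G$ gives $H\le M$.

Let $t<M$, and take a curve $\phi$ from $x$ to $x'$ with $G\circ\phi>t$. The open sets $\{\alpha:F(\phi(\alpha),\tilde y)>t\}$, $\tilde y\in Y$, cover $[0,1]$. Hence there are $0=\alpha_0<\dots<\alpha_N=1$ and $y_1,\dots,y_N$ with $F(\phi(\alpha),y_i)>t$ on $[\alpha_{i-1},\alpha_i]$. Put $y_0=y$ and $y_{N+1}=y'$. For $0\le i\le N$, the function $F(\phi(\alpha_i),\cdot)$ exceeds $t$ at both $y_i$ and $y_{i+1}$. So these points are joined by a curve on which it exceeds $t-\beta$. Alternating these curves with the pieces $(\phi(\alpha),y_i)$ gives $H\ge t-\beta$. Thus $H\ge M-\beta$.

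Since $F\le G$, we have $\min\{F(x,y),F(x',y')\}-M\le D(G)$, and so $D(F)\le D(G)+\beta$. Choosing $y,y'$ nearly optimal for $x,x'$ and using $H\le H_G(x,x')$ gives $D(F)\ge D(G)$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{le:onedate}]
We work with the continuous functional
\[
R(f)=\int V^*\dd\nu-I(f)=\int\Gamma(s,f(s))\dd\nu(s)\ge0.
\]
Choose $C>0$ with $\Gamma\le C\psi$, and let $\omega$ be the finite measure $C\psi\,\nu$. A Borel set $B$ contributes at most $\omega(B)$ to $R(f)$, whatever $f$ is.

We shall glue maps as follows. Given disjoint nonempty compact sets $K_1,\dots,K_N$, choose continuous $\chi_i\ge0$ with $\sum_i\chi_i=1$ and $\chi_i=1$ on $K_i$. For $N\ge2$ one can take $\chi_i$ proportional to the distance from $\bigcup_{j\ne i}K_j$. For \emph{components} $f^1,\dots,f^N\in C(\St_k,\A)$, the glued map $\sum_i\chi_if^i$ lies in $C(\St_k,\A)$ and equals $f^i$ on $K_i$. It depends continuously on the components in the supremum norm.

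\emph{(a)} Let $(a_i)$ be a dense sequence in $\A$. The open sets $\{\Gamma(\cdot,a_i)<\eps\}$ cover $\St_k$. Make them disjoint and use inner regularity. This gives finitely many disjoint compact sets $K_i\subset\{\Gamma(\cdot,a_i)<\eps\}$ that cover $\St_k$ up to $\omega$-mass less than $\eps$. Gluing the constants $a_i$ gives a map with $R\le2\eps$.

For the remaining parts, given $\eps>0$, we fix $g$ with $R(g)<\eps$. We also fix disjoint compact sets $K_1,\dots,K_N$ that cover $\St_k$ up to $\omega$-mass less than $\eps$, each of which is either \emph{small}, meaning $\omega(K_i)<\eps$, or a single atom of $\omega$-mass at least $\eps$. Such sets exist. There are finitely many such atoms, and every other point has a neighbourhood of mass less than $\eps$. Countably many of these neighbourhoods cover the other points, and we proceed as in (a).

\emph{(b)} Put $\beta=\sup_s\nu(\{s\})d(s)$ and let $f$ be arbitrary. Start with all components equal to $f$, and move them to $g$ one at a time. If $K_i$ is small, move $f^i$ along the segment. If $K_i=\{s\}$ is one of the atoms, first move $f^i$ along the segment to the constant $f(s)$. Then move it through constants to $g(s)$, along a curve in $\A$ on which
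\[
\Gamma(s,\cdot)\le\max\{\Gamma(s,f(s)),\Gamma(s,g(s))\}+d(s)+\eps.
\]
Finally move it along the segment to $g$.

At each moment, the glued map equals $f$ or $g$ on every $K_j$ except the one in motion. Compare its regret with $\Gamma(s,f(s))+\Gamma(s,g(s))$. The set in motion adds at most $\beta+\eps$ to the integral, and the uncovered set adds at most $\eps$. Hence $R\le R(f)+\beta+3\eps$ along a curve from $f$ to $g$. Joining two arbitrary maps through $g$ gives $D(I)\le\beta$.

For the reverse inequality let $s$ be any atom of $\nu$. Choose an open ball $B$ around $s$ with $\omega(B\setminus\{s\})<\eps$. Let $\chi:\St_k\to[0,1]$ be continuous, equal to one at $s$ and zero outside $B$. For $a\in\A$, the map $f_a=\chi a+(1-\chi)g$ satisfies
\[
R(f_a)\le\nu(\{s\})\Gamma(s,a)+2\eps.
\]
Every map $f$ satisfies $R(f)\ge\nu(\{s\})\Gamma(s,f(s))$, and a curve from $f_a$ to $f_{a'}$, evaluated at $s$, is a curve from $a$ to $a'$. Therefore $D(I)\ge\nu(\{s\})d(s)-2\eps$.

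\emph{(c)} Let $z\mapsto f_z$ be a continuous map from a sphere of dimension at most $q$ into $\{R<t\}$. Choose $\eps$ with $\max_zR(f_z)<t-3\eps$, and take $g$ and the $K_i$ for this $\eps$. Let $s_1,\dots,s_p$ be the atoms that form the sets $K_i$ which are not small.

Start with all components equal to $f_z$. Move the components of the small sets to $g$ along segments, one at a time. Then move the component of each $s_i$ along the segment to the constant $f_z(s_i)$. This homotopy is jointly continuous in $z$ and time. As in (b), it satisfies $R\le R(f_z)+3\eps<t$.

The resulting map depends on $z$ only through the point $(f_z(s_i))_{i\le p}$, which lies in
\[
U_p=\Big\{(a_1,\dots,a_p)\in\A^p:\ \sum_{i\le p}\nu(\{s_i\})\Gamma(s_i,a_i)<t-3\eps\Big\}.
\]
Any point of $U_p$, glued with $g$ on the small sets, gives a map with $R<t-\eps$. It therefore suffices to show that $U_p$ is $q$-connected. Define $U_j$ in the same way from $s_1,\dots,s_j$, so that $U_0$ is a point. Since $\min_a\Gamma(s_j,a)=0$, forgetting $a_j$ maps the open set $U_j\subset\A^j$ onto $U_{j-1}$. The sections are nonempty superlevel sets of $Q^*(s_j,\cdot)$, so they are $q$-connected. Lem.~\ref{le:fibre} and induction on $j$ complete the proof.
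\end{proof}

\section{Counterexamples and the Sharpness of the Bounds}
\subsection{Barriers at Different Dates Can Add Up}\label{app:sum}
Let $b_0,\dots,b_{n-1}\ge0$. Put $B_k=b_0+\dots+b_k$ and $B_{-1}=0$. Take $\A=[-1,1]$, let the state be the previous action, and start from $0$. In state $x$ at date $k$, the action $a$ incurs the loss
\[
\Gamma_k(x,a)=b_k(1-|a|)+B_{k-1}(|x|-xa).
\]
Its minimum over $a$ is zero, so $V^*=0$ and $Q^*=-\Gamma_k$ at date $k$. The function $Q^*(x,\cdot)$ is affine up to a term with values in $[0,b_k]$. Its depth is therefore at most $b_k$, with equality at $x=0$. Thus $\beta_k=b_k$.

The total loss up to date $k$ is at least $B_k(1-|a_k|)$, where $a_k$ is the action at that date. This follows by induction from
\[
(1-|x|)+(|x|-xa)\ge1-|a|.
\]
The constant policies $1$ and $-1$ both have zero loss. Every curve between them contains a policy with $a_{n-1}=0$, whose loss is at least $B_{n-1}$. Hence $D(J_\mu)=\beta_0+\dots+\beta_{n-1}$.

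\subsection{The Rate for Lipschitz Policies}\label{app:rate}
Let $L\ge256$, $N=\lfloor\sqrt L\rfloor$ and $h=1/N$. For $x\in[0,1]$ and $a\in\R$ define
\begin{align*}
g(x)&=\big(h/8-\operatorname{dist}(x,h\mathbb{Z})\big)^+-\big(h/8-\operatorname{dist}(x,h/2+h\mathbb{Z})\big)^+,\\
G(x,a)&=\min\{1,\ |a-1|+g^+(x),\ |a+1|+g^-(x)\}.
\end{align*}
We claim that every $L$-Lipschitz $f:[0,1]\to\R$ satisfies
\begin{equation}\label{eq:lower}
R(f):=\int_0^1G(x,f(x))\dd x\ge\frac{1}{128\sqrt L}.
\end{equation}
Consider one of the $N$ periods of $g$. If $f$ has a zero in it, then $|f|\le1/2$ on a subinterval of length $1/(2L)$. There $G\ge1/2$, so the period contributes at least $1/(4L)$. Otherwise $f$ has constant sign, and either $G\ge g^+$ or $G\ge g^-$ throughout the period. It then contributes at least $h^2/64\ge1/(64L)$. Since $N\ge\sqrt L/2$, the claim follows.

Now take $n=2$, $\St_0=\St_1=[0,1]$ and $\A=[-1,1]$. The reward is $0$ at date $0$ and $-G$ at date $1$. The function $g$ vanishes on $2N$ intervals of length $h/4$. Let $\zeta$ be $1$ on their left halves, $-1$ on their right halves and $0$ elsewhere. After the first action $a$, let the next state have density $1+a\zeta$. Then $Q^*=-G$ at date $1$ and $Q^*=0$ at date $0$. The hypotheses of Thm.~\ref{thm:lip} hold with the stated constants, and $\beta_0=0$. The objective is
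\[
J_\mu^\pi=-R(\pi_1)-T(\pi_1)\int\pi_0\dd\mu,\qquad T(f)=\int_0^1G(x,f(x))\zeta(x)\dd x.
\]

Let $f_+$ equal $-1$ where $g>0$ and $1$ where $g<0$. Let it pass linearly between these values on the right halves and be constant on the left halves. Define $f_-$ with the two halves exchanged. Both have Lipschitz constant $16N\le L$, and $T(f_\pm)=\mp R(f_\pm)$. So the policies $(1,f_+)$ and $(-1,f_-)$ both have value $0$. Along any curve between them in $\Pi^L$, the number $T(\pi_1)$ changes sign. Where it vanishes, $J_\mu^\pi=-R(\pi_1)$. By~\eqref{eq:lower}, this proves the converse part of Thm.~\ref{thm:lip}.

The same order occurs in a replication problem with a fixed initial state and an artificial cost. Take $n=2$, $\A=[-2,2]$, $u(y)=y$ and $Z=c_0=0$. Let $X_0=1/2$, let $X_1$ be uniform on $[0,1]$, and let $X_2=X_1$. Set
\[
c_1(y,x)=\min\{G(x,y),(3-|y|)^+\}.
\]
Trading gains have mean zero. A free second trade is always available, of size $1$ if the first action has modulus at most $1$, and of size $3$ otherwise. Hence $Q^*(s_0,\cdot)$ is constant, and the constant policies $(2,-2)$ and $(-2,2)$ are optimal. Any curve between them passes through the first action $0$. There the second trade $y$ has $|y|\le2$, so $c_1=G$ and~\eqref{eq:lower} applies.

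\subsection{Local Maxima Without Barriers}\label{app:local}
Take one date, $\mu$ uniform on $[0,1]$, and a reward $r(a)$ with a strict local maximum $\bar a$ that is not global. The constant policy $\bar a$ is a strict local maximum of $J_\mu$ in the supremum norm, although $D(J_\mu)=0$ by Thm.~\ref{thm:depth}. Leaving it costs a positive but arbitrarily small amount. So the curves of Sec.~\ref{sec:setting} cannot in general be made exactly monotone.

Non-global local maxima of $J_\mu$ can exist even if every $Q^*(s,\cdot)$ is affine with a unique maximizer. This is the familiar effect of unvisited states. Let $n=2$ and $\A=[0,1]$. The first action $a$ has no reward and leads to state $1$ with probability $a$, and to state $0$ otherwise. The second action $a'$ earns $2a'-1$ in state $1$ and $-a'$ in state $0$. Then $Q^*(s_0,a)=a$, and the optimal value is $1$. The zero policy has value $0$, and every policy within distance $1/2$ of it has value at most $0$.

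\end{document}
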